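# One Object Is Enough: The Hessian at the Global Minimum Need Not Stabilize

Claude

*Autonomous unpublished manuscript*

## Abstract

Kiselev and Grabovoy showed that the loss landscape of a ReLU network changes by $O(1/k)$ when one object is added to a sample of size $k$, assuming that the minimum stays in place. We show that no rate survives for the Hessian at the global minimum once that minimum is allowed to move. For a two-layer network of any width $h\ge6$ with small weight decay, we construct a bounded distribution under which the global minimum is either flat or arbitrarily sharp. At all large sample sizes, the outcomes for $k,k+1,\dots,k+r$ are as close as desired to independent fair coin tosses. Infinite support is necessary: for finitely supported data and any architecture, the expected change in sharpness is $O(k^{-1/2})$, and this rate is attained.

## 1 Introduction

| Where the Hessian is measured | Inputs | Worst-case expected change of its norm |
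|---|---|---|
| A fixed point | bounded | $O(1/k)$, by the argument of [1] |
| The global minimum | finitely many points | $\Theta(k^{-1/2})$, Theorem 2 |
| The global minimum | two segments and finitely many points | $\Theta(1)$, Theorem 1 |

*Table 1: **Overview of the results.** The network and the distribution are fixed, and the sample grows from $k$ to $k+1$ objects.*

The Hessian at a minimum is the usual summary of the local geometry of a neural loss. Kiselev and Grabovoy [1] asked how this geometry responds to one new object. They bounded the change of the loss near a minimum by $O(1/k)$ and proposed such stabilization as a sign that the sample is large enough.

Their Assumption 1 requires one point to be a stationary minimum both before and after the addition. This is very restrictive. The gradient of the new object's cross-entropy must then vanish. Its last-layer block is $(\mathbf p-\mathbf y)(\mathbf x^{(L)})^\top$, where the softmax output $\mathbf p$ never equals the one-hot label $\mathbf y$. So the last hidden layer $\mathbf x^{(L)}$ must be zero on the new object.

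The natural improvement is to drop the assumption and compare the two landscapes at their own minima. One expects a slower rate, since two competing minima exchange the lead like a random walk, with probability about $k^{-1/2}$ per step. We show that there may be no decay at all.

**Contributions.**

- We construct a fixed learning problem in which each new object re-randomizes the sharpness of the global minimum, however large the sample. The statement covers all global minimizers, so it does not depend on tie-breaking.
- We show that this holds for the full Hessian, for the G-term used in [1], and for the growth of the objective over a ball of fixed radius.
- We determine the worst-case rate $k^{-1/2}$ for finitely supported data, at any depth and width.

**Outline.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results and gives the construction. Sections 5 and 6 discuss their scope. Appendix A contains the proofs.

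## 2 Related Work

**Landscape Convergence under Sample Growth.** The Hessian bounds of [1] have been extended to Transformers [2]. In [3] the common minimum is no longer assumed, and a mean-squared rate $O(k^{-2})$ is proved for the loss increment under a local quadratic model. There, however, both losses are probed around the old minimizer, and the geometry at the new one is not examined.

**Stability of Empirical Risk Minimization.** Caponnetto and Rakhlin [4] proved that, over Donsker classes, one new object causes a large $L_2$ jump of the minimizer with vanishing probability. Rubinstein and Simma [5], settling a conjecture of Kutin and Niyogi, obtained the switching rate $\Theta(k^{-1/2})$ for finite classes with several risk minimizers. Theirs is the closest lower bound we know. Both works compare functions. Our two minima compute the same function with different Hessians, and the switching probability does not decay.

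**Minima of ReLU Networks.** One function can have both flat and sharp parametrizations [6]. We use the description of weight decay for univariate networks from [7, 8]. Kim, Mishkin and Pilanci [9] showed that the optimal set is finite at the least sufficient width, and used dual solutions to design non-unique optima. Our population problem follows that idea. These works do not ask which optimum a growing sample selects.

**Small-Scale Structure of Empirical Losses.** Nonsmooth empirical risks can have local minima that are absent from the population risk [10]. Splitting a neuron to lower the loss goes back to [11], and integrated Brownian motion is a familiar local limit in convex regression [12]. In our example, the gain from splitting a neuron by a distance of order $1/k$ decides between two distant minima.

## 3 Preliminaries

### 3.1 General notation

Objects $(\mathbf x_i,y_i)$ are drawn independently from a distribution $P$. Let $\mathcal L_k$ be the mean cross-entropy of the first $k$ objects, and put
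$$\mathcal J_k(\theta)=\mathcal L_k(\theta)+\mu\|\theta\|^2,\qquad \mathcal J=\mathbb E\mathcal J_k,\qquad \lambda=\sqrt2\,\mu>0 .$$
Weight decay cancels in $\mathcal J_{k+1}-\mathcal J_k$. It keeps the minimizers bounded, as [1] requires. It also fixes the scaling of each neuron, without which sharpness at a minimum is ambiguous [6]. Norms are Euclidean for vectors and spectral for matrices.

### 3.2 Fully connected neural network

The main example has two classes and logits $\mathbf z=\mathbf W^{(2)}(\mathbf W^{(1)}\mathbf x)_+$, with $\mathbf x\in\mathbb R^2$, $h$ hidden neurons and no biases. Let $\mathbf w_l$ be the rows of $\mathbf W^{(1)}$ and let $a_l=(W^{(2)}_{1l}-W^{(2)}_{2l})/\sqrt2$. For $y\in\{0,1\}$ the loss is
$$\ell(f,y)=\log(1+e^f)-yf,\qquad f=z_1-z_2=\sqrt2\sum_l a_l(\mathbf w_l^\top\mathbf x)_+ .$$
We write $\phi(f)=1/(1+e^{-f})$.

Every minimizer is *balanced*: $W^{(2)}_{1l}=-W^{(2)}_{2l}$ and $|a_l|=\|\mathbf w_l\|$. Our inputs have the form $\mathbf x=\varrho\,(u,1)$ with $\varrho>0$, so $f(\mathbf x)=\varrho\,g(u)$. We call $u$ the *position*. Each neuron contributes to $g$ a constant, a *right* term $c(u-t)_+$, or a *left* term $c(t-u)_+$. We call $c$ its *mass* and $t$ its *kink*. The penalty of a balanced left or right neuron is
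$$\lambda|c|\,\nu(t),\qquad \nu(t)=\sqrt{1+t^2}.$$

### 3.3 Hessian decomposition

As in [1], the Hessian $\mathbf H^{(k)}(\theta)$ of $\mathcal L_k$ is computed with the ReLU gates frozen. For two classes it is the sample mean of
$$\underbrace{\phi'(f)\,\nabla f\,\nabla f^\top}_{\text{G-term}}+\underbrace{(\phi(f)-y)\,\nabla^2f}_{\text{H-term}} .$$
The convention for objects lying exactly on a kink will not matter.

## 4 Non-convergence of the Hessian at the minimum

### 4.1 Sharpness as a coin toss

Fix $\Lambda>2$. Set $\chi_k=\flat$ if $\|\mathbf H^{(k)}(\theta)\|<2$ at every global minimizer of $\mathcal J_k$. Set $\chi_k=\sharp$ if $\|\mathbf H^{(k)}(\theta)\|>\Lambda$ at every global minimizer. Otherwise set $\chi_k=*$. The next two statements are proved in Appendix A.4.

**Theorem 1.** *Let $h\ge6$, $\Lambda>2$, $r\ge1$ and $\delta\in(0,1)$. For every sufficiently small $\mu>0$ there is a distribution $P$ with $\|\mathbf x\|\le1$ such that, for all sufficiently large $k$, the law of*
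$$(\chi_k,\chi_{k+1},\dots,\chi_{k+r})$$
*is within total variation distance $\delta$ of the uniform law on $\{\flat,\sharp\}^{r+1}$.*

*The same holds if $\|\mathbf H^{(k)}(\theta)\|$ is replaced by the norm of the mean G-term or, for any sufficiently small fixed $R>0$, by*
$$\frac2{R^2}\max_{\|\theta'-\theta\|\le R}\big(\mathcal J_k(\theta')-\mathcal J_k(\theta)\big).\tag{1}$$

**Corollary 1.** *Take $r=1$ and $\delta=1/4$. For any measurable choice of global minimizers $\theta_k$ and all large $k$,*
$$\mathbb E\,\Big|\,\|\mathbf H^{(k+1)}(\theta_{k+1})\|-\|\mathbf H^{(k)}(\theta_k)\|\,\Big|\ \ge\ \frac{\Lambda-2}{4}.$$
*Almost surely, the sharpness is infinitely often below $2$ and infinitely often above $\Lambda$.*

Neither $P$ nor $\mu$ depends on $k$. The inputs are bounded, as are the weights and losses at the minimizers. At every fixed $\theta$, both $\mathcal L_k$ and $\mathbf H^{(k)}$ still change by $O(1/k)$.

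### 4.2 Construction of the distribution

Splitting a unit kink into masses $s$ and $1-s$ at signed distance $d$, with the same center of mass, adds the tent function
$$T_{s,d}(a)=s\,(a-(1-s)d)_++(1-s)(a+sd)_+-a_+ .$$
Let $\mathsf B$ be a standard two-sided Brownian motion and let $\psi(a)=\int_0^a\mathsf B+a^2/2$. The limiting cost of the split will be
$$X(s,d)=\int T_{s,d}\,d\mathsf B+\tfrac12s(1-s)d^2=s\,\psi((1-s)d)+(1-s)\,\psi(-sd).$$
Put $M(s)=\min_dX(s,d)$. The following lemma is proved in Appendix A.1.

**Lemma 1.** *Almost surely $M(\frac12)<0$. There is $\gamma\in(0,\frac12)$ such that each of the events $M(\frac12-\gamma)<M(\frac12)$ and $M(\frac12-\gamma)>M(\frac12)$ has probability $\frac12$.*

**The target.** Let $Q=50(\Lambda+2)$. Define $h-2$ kinks and masses of alternating signs by
$$(\kappa_0,\dots,\kappa_3)=(0,\,1,\,2,\,2+2\gamma/Q),\qquad(m_0,\dots,m_3)=(1,\,-5,\,Q+\gamma,\,-Q),$$
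and, for $4\le p\le h-3$, by $\kappa_p=p-1$ and $m_p=(-1)^p\,3h\sum_{p'<p}|m_{p'}|$. Put
$$g^*(u)=\tfrac12|u|-\tfrac52|u-1|+\sum_{p\ge2}m_p(u-\kappa_p)_+,\qquad f^*(\mathbf x)=\varrho\,g^*(u).$$
Each absolute value uses one left and one right neuron, so this formula defines a balanced network $\theta^\flat$ of width $h$.

To obtain $\theta^\sharp$, turn the neurons at $\kappa_2$ and $\kappa_3$ to the left, which adds $-\gamma u$. Then give the left and right neurons at $0$ the masses $\frac12-\gamma$ and $\frac12+\gamma$, which adds $\gamma u$. The two networks have the same function and the same penalty.

**The dual certificate.** Let $\omega=\gamma/(2Q)$ and
$$U=\{-1,\ \kappa_{h-3}+1\}\cup\{\kappa_p\pm\omega:\ 0\le p\le h-3\}.$$
Each affine piece of $g^*$ contains exactly two points of $U$. Let $\eta$ be the continuous, compactly supported, piecewise linear function with nodes $U$ such that
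$$\eta(t)=(-1)^p\big[\nu(\kappa_p)+\nu'(\kappa_p)(t-\kappa_p)\big]\qquad\text{for }|t-\kappa_p|\le\omega .$$
Let $\alpha_u$ be the jump of $\eta'$ at $u\in U$.

**The data.** Put $\Sigma=\sum_p|m_p|\nu(\kappa_p)$, $\beta=\min\{1/(10\Sigma),\ \delta/(2r)\}$ and $\varepsilon=2\lambda^{5/2}$. There are three kinds of objects.

- *Main*, with probability $1-\beta$: here $u=-1$ and $\varrho$ is uniform on $[\frac1{10},\frac15]$.
- *Anchor*, with probability $\beta/2$: here $u$ is uniform on $U\setminus\{-1\}$ and $\varrho=1/(2h)$.
- *Probe*, with probability $\beta/2$: here $u$ is uniform on $[-\beta\lambda^2/4,\ \beta\lambda^2/4]$ and $\varrho=\varepsilon$. Positions therefore have density $\lambda^{-2}$ near $0$.

For probe objects, $P(y=1\mid\mathbf x)=\phi(f^*(\mathbf x))$. At a position $u\in U$,
$$P(y=1\mid\mathbf x)=\phi(f^*(\mathbf x))+\frac{\lambda\,\alpha_u}{\mathbb E[\varrho\,\mathbf 1\{\text{position}=u\}]},$$
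which lies in $(0,1)$ for small $\lambda$.

The next two lemmas are proved in Appendices A.2 and A.3.

**Lemma 2.** *The minimizers of $\mathcal J$ form a finite set that does not depend on $\lambda$, and all of them compute $f^*$. In each, two kinks carry one left and one right neuron, and every other kink carries a single neuron. Up to permutation of neurons, $\theta^\flat$ and $\theta^\sharp$ are the only minimizers with two neurons at $0$.*

**Lemma 3.** *Let $\lambda$ be small enough, and fix disjoint permutation-invariant neighborhoods of $\theta^\flat$ and $\theta^\sharp$. Set $\chi'_k=\flat$ or $\sharp$ if all minimizers of $\mathcal J_k$ lie in the corresponding neighborhood, and $\chi'_k=*$ otherwise. For all large $k$, the law of $(\chi'_k,\dots,\chi'_{k+r})$ is within total variation distance $3\delta/4$ of the uniform law on $\{\flat,\sharp\}^{r+1}$.*

Informally, the two minima differ only in the proportions in which they can split the kink at $0$. The better proportion depends on the probe labels within about $\lambda/k$ of the fitted kink. One new main object moves that kink by a distance of order $1/k$, onto a fresh set of labels.

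### 4.3 Finitely supported data

Let $S_k$ be the infimum of $\|\mathbf H^{(k)}(\theta)\|$ over the global minimizers of $\mathcal J_k$. The following theorem is proved in Appendix A.5.

**Theorem 2.** *For any fully connected ReLU network, any number of classes, any $\mu>0$ and any finitely supported $P$,*
$$\mathbb E|S_{k+1}-S_k|=O(k^{-1/2}).$$
*This order is attained with one hidden neuron and a distribution on two points.*

## 5 Discussion

Theorem 1 does not contradict the bounds of [1, 3], which compare two losses at the same parameters. It shows that these bounds imply no stabilization of the geometry at the retrained optimum. A sample-size rule based on $\mathcal L_{k+1}-\mathcal L_k$ eventually declares our sample sufficient, although the next object changes that geometry about half of the time. The predictions do converge, in agreement with [4].

The example has limitations. It concerns exact global minimizers, and the contest between them is decided at scale $k^{-2}$, so a warm-started local method may stay in one basin. The distribution is tuned to the width and the weight decay, and we do not claim that the effect is typical. We do not estimate how large $k$ must be. Finally, the proof needs $\mu>0$, and we do not know whether an analogue holds for the flattest unregularized minimizer.

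## 6 Conclusion

At a fixed point, the Hessian of a ReLU network stabilizes at rate $1/k$. At the global minimum, the worst-case rate for its norm is $k^{-1/2}$ for finitely supported data, and there is no rate for general bounded data. A convergence theorem for the landscape at the moving minimum therefore needs hypotheses beyond bounds on weights, inputs and losses.

## A Appendix

### A.1 Proof of Lemma 1

Almost surely there is a finite $K$ such that $\psi(a)\ge a^2/4-K$ and $\psi(a)\ge-K|a|$ for all $a$. Hence $M(s)$ is attained and is continuous on $(0,1)$.

The Gaussian variable $X(\frac12,d)$ has mean $d^2/8$ and standard deviation proportional to $|d|^{3/2}$. It is therefore negative with probability tending to $\frac12$ as $d\to0$. Blumenthal's zero–one law gives $M(\frac12)<0$ almost surely.

We use [13, Lemma 2.6]: a continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have nonzero variance, almost surely does not attain its supremum at two points. Fix $s<\frac12$ and apply this to $-X$ on
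$$\big(\{s\}\times(\mathbb R\setminus\{0\})\big)\cup\big(\{\tfrac12\}\times(0,\infty)\big),$$
where all tents are distinct. We get $M(s)\ne M(\frac12)$ almost surely. Thus $\pi(s)=\Pr(M(s)<M(\frac12))$ is continuous on $(0,\frac12)$. It remains to show that its limits at the endpoints are $0$ and $1$.

For $s\le\frac12$ we have $X(s,d)\ge s(d^2/16-K-K|d|)$. So $M(s)\to0$ and $\pi(s)\to0$ as $s\to0$.

For the other endpoint, let $d=2a>0$ minimize $X(\frac12,\cdot)$. Then $\psi'(a)=\psi'(-a)$. If also $\partial_sX(\frac12,d)=0$, then
$$\psi'(a)=\psi'(-a)=c(a),\qquad c(a):=\frac{\psi(a)-\psi(-a)}{2a}.$$
On any fixed compact interval in $(0,\infty)$, the process $(\psi'(a)-c(a),\ \psi'(-a)-c(a))$ is a planar Brownian motion plus an adapted $C^1$ drift, and it almost surely starts away from the origin. By Girsanov's theorem and the polarity of points in the plane, it never hits the origin. Hence $\partial_sX(\frac12,d)\ne0$ almost surely.

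For every $s\neq\frac12$ close to $\frac12$, one of $X(s,d)$ and $X(1-s,d)=X(s,-d)$ is therefore below $M(\frac12)$. So $\pi(s)\to1$ as $s\to\frac12$. ∎

### A.2 Proof of Lemma 2

**The certificate.** We claim that $|\eta|\le\nu$, with equality only at the points $\kappa_p$. On $[\kappa_p-\omega,\kappa_p+\omega]$ this follows from strict convexity of $\nu$. Every other piece of the support of $\eta$ has length at most $1$, and $\eta$ changes by at least $1$ along it, so $|\eta'|\ge1$ there. Since $|\eta|<\nu$ at both ends and $\nu$ is $1$-Lipschitz, $|\eta|<\nu$ on the whole piece.

Because $\eta$ has compact support,
$$\sum_u\alpha_u=0,\qquad \sum_u\alpha_u(u-t)_+=\sum_u\alpha_u(t-u)_+=\eta(t).$$
Write
$$\ell(f,y)-\ell(f^*,y)=e\,(f-f^*)+\mathcal D(f,f^*),\qquad e=\phi(f^*)-y,\tag{2}$$
where the Bregman divergence $\mathcal D\ge0$ vanishes only at $f=f^*$. By construction, $\mathbb E[e(f-f^*)]=-\lambda\sum_u\alpha_u(g-g^*)(u)$. So for balanced $\theta$,
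$$\mathcal J(\theta)-\mathcal J(\theta^\flat)=\mathbb E\,\mathcal D(f,f^*)+\lambda\sum_l\big(|c_l|\nu(t_l)-c_l\eta(t_l)\big),\tag{3}$$
where a constant neuron contributes its whole penalty.

Thus $\theta$ is a minimizer exactly when $f=f^*$ almost surely and every nonzero neuron has its kink at some $\kappa_p$, with mass of sign $(-1)^p$. Each affine piece contains two points of $U$, so in that case $g\equiv g^*$.

**Counting neurons.** Let $s_p\in[0,1]$ be the fraction of $m_p$ carried by left neurons. Then $g\equiv g^*$ means
$$(s_0-\tfrac12)u-5(s_1-\tfrac12)(u-1)+\sum_{p\ge2}s_pm_p(u-\kappa_p)\equiv0.\tag{4}$$
Let $F=\{p:0<s_p<1\}$. The network uses at least $h-2+|F|$ neurons, so $|F|\le2$. If $F$ consists of two nonzero indices, then all neurons are used and only one lies at $0$. In this case (4) determines the two fractional values from the others, which leaves finitely many possibilities.

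Otherwise $F\subseteq\{0,p\}$ for some $p\ge1$. Evaluate (4) at $u=\kappa_p$. If some $p'\ge4$ with $p'\ne p$ had $s_{p'}=1$, the term of the largest such index would exceed all the others together. So (4) reduces to
$$b_0u-b_1(u-1)+b_2(u-2)+b_3(u-\kappa_p)\equiv0,$$
where
$$b_0=s_0-\tfrac12+\gamma s_3\in(-1,1),\qquad b_1=5(s_1-\tfrac12),\qquad b_2=(Q+\gamma)(s_2-s_3),$$
and $b_3=0$ unless $p\ge4$.

Suppose $p\ge4$. Then $\kappa_p\ge3$, $|b_1|=\frac52$, $|b_2|\in\{0,Q+\gamma\}$, and $b_2(\kappa_p-2)=b_1(\kappa_p-1)-b_0\kappa_p$. The right side is nonzero and has absolute value below $3.5\kappa_p$. Since $Q\ge200$, this is impossible.

Hence $b_3=0$, which gives $b_2=b_0$ and $b_1=2b_0$. Now $|b_1|<2$ forces $1\in F$, so $p=1$. Then $|b_2|<1$ forces $s_2=s_3\in\{0,1\}$, so $b_0=b_1=0$. The two solutions are $\theta^\flat$ and $\theta^\sharp$. ∎

### A.3 Proof of Lemma 3

The constants $C$ and those in $O(\cdot)$ depend only on $h,\Lambda,r,\delta$. The symbols $O_P$ and $o_P$ refer to $k\to\infty$ at fixed $\lambda$, uniformly over the networks under discussion. We write $k'=k+j$ with $0\le j\le r$.

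**Step 1: common coordinates.** All minimizers of $\mathcal J_{k'}$ satisfy $\|\theta\|^2\le\mu^{-1}\log2$. By the uniform law of large numbers, they lie within $o_P(1)$ of the finite set in Lemma 2. We work with balanced networks near this set. There each neuron keeps its orientation and is described by the affine function $v_l(u)=c_l(u-t_l)$, viewed as a vector of norm $|c_l|\nu(t_l)$.

Let $\xi=(g(u))_{u\in U}$, and let $\xi^*$ correspond to $g^*$. Let $A_0,\dots,A_{h-2}$ be the affine functions interpolating $\xi$ on the successive disjoint pairs of points of $U$, and put $V_p=A_{p+1}-A_p$. Then $V_p$ is the sum of the $v_l$ with kink near $\kappa_p$, and $-A_0$ is the sum of the left $v_l$. So $\xi=\Pi v$ for a linear map $\Pi$. This map is onto, because some kink carries neurons of both orientations.

Define $m(\xi)$ and $\bar t(\xi)$ by $V_0(u)=m\,(u-\bar t)$. Let $g_\xi$ equal $\xi$ on $U$ and $\max(A_0,A_1)$ on $[-\omega,\omega]$. Put
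$$\mathrm{Pen}(\xi)=\sum_p\|V_p\|,\qquad \ell_i(\xi)=\ell(\varrho_ig_\xi(u_i),y_i),\qquad \Phi_{k'}=\sum_{i\le k'}\ell_i+k'\lambda\,\mathrm{Pen}.$$

The left and right neurons near $0$ have masses $sm$ and $(1-s)m$, and kinks $\bar t+(1-s)\Delta$ and $\bar t-s\Delta$, for some $s$ and $\Delta$. If only one neuron lies near $0$, set $\Delta=0$ and $s=\frac12$. On $[-\omega,\omega]$ we have $g=g_\xi+mT_{s,\Delta}(\cdot-\bar t)$. Therefore
$$k'\mathcal J_{k'}=\Phi_{k'}(\xi)+\Xi+k'\lambda\,\mathcal E,\tag{5}$$
where $\Xi$ is the change in the probe losses caused by the tent, and $\mathcal E=\sum_l\|v_l\|-\mathrm{Pen}(\xi)\ge0$. We call $\Xi+k'\lambda\mathcal E$ the *splitting cost*. Since $\nu''>0$ and $\nu''(0)=1$,
$$|\Delta|+\|\nabla_v\mathcal E\|\le C\sqrt{\mathcal E},\qquad \mathcal E\ge\big(\tfrac12+o(1)\big)s(1-s)\Delta^2\tag{6}$$
as the network approaches the finite set. The second relation is an equality if the other pair of neurons has a common kink.

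We also need *competitors* of each type $\flat,\sharp$ with prescribed $(\xi,\Delta)$ near $(\xi^*,0)$. Use the pair near $0$ described above, a left neuron $s_1V_1$, a right neuron $(1-s_1)V_1$, and single neurons $V_p$ for $p\ge2$, oriented as in the chosen type. The only remaining condition is
$$-A_0=sm\,\big(u-\bar t-(1-s)\Delta\big)+s_1V_1+\mathbf 1_{\sharp}\,(V_2+V_3).$$
Since $V_0$ and $V_1$ are linearly independent, the implicit function theorem solves it for $(s,s_1)$. As $(\xi,\Delta)\to(\xi^*,0)$, we have $s\to\frac12$ for type $\flat$ and $s\to\frac12-\gamma$ for type $\sharp$.

By (5), the splitting cost of a minimizer is at most that of any competitor with the same $\xi$. Taking $\Delta=0$ shows that it is at most $0$.

**Step 2: a first rate.** For a minimizer, put $\rho=\|\xi-\xi^*\|+\sum|t_l|$, summing over the neurons near $0$. Let $P_{k'}$ be the empirical measure. As in (3),
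$$0\ge P_{k'}\mathcal D+\lambda\sum_l\big(|c_l|\nu(t_l)-c_l\eta(t_l)\big)+(P_{k'}-P)[e(f-f^*)].$$
With probability tending to one, the first two terms add up to at least $\lambda\rho^2/C$.

The last term is $O_P(k^{-1/2})\rho$. For positions in $U$ this follows from Chebyshev's inequality. For probe objects, the $e_i$ are independent and centered given the positions, so their partial sums in order of position are $O_P(\sqrt k)$ by Kolmogorov's inequality. The supremum and variation of $g-g^*$ on $[-\omega,\omega]$ are $O(\rho)$, and we sum by parts. Hence $\rho=O_P(k^{-1/2})$.

**Step 3: the objects near the kink.** Let $w=k^{-2/5}$, $I=[-w,w]$ and $\mathcal U=\{\|\xi-\xi^*\|\le k^{-9/20}\}$. With probability tending to one, every minimizer has $\xi\in\mathcal U$, its kinks near $0$ lie in $I$, and none of the $r$ new objects lies in $I$.

Call an object among the first $k$ *inner* if $u_i\in I$. There are $n=(2+o_P(1))kw\lambda^{-2}$ of them. Let $\mathcal G$ be the $\sigma$-field generated by the indices and labels of the inner objects and by all other objects among the first $k$.

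Given $\mathcal G$, the inner positions are independent with densities $(1+O(w))/(2w)$. Their joint relative entropy from the uniform law is $O(nw^2)=o_P(1)$. By Pinsker's inequality, we may assume that they are exactly uniform on $I$.

Let $\pi_0=\phi(\varepsilon g^*(0))$ and
$$Z(t)=\varepsilon\sum_{\text{inner}}(\pi_0-y_i)\mathbf 1\{u_i\le t\}.$$
We have $Z(w)=O_P(\sqrt n+nw)$. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, applied to each label, gives uniformly over subintervals of $I$
$$\sup|Z|=O_P(k^{3/10}),\qquad\#\{i:u_i\in[t,t']\}=O_P\big(k(t'-t)+k^{3/10}\big).\tag{7}$$

For the networks under discussion, $\partial_f\ell=\pi_0-y_i+O(w)$ at every inner object. Only objects between the two kinks contribute to $\Xi$. Let $\mathrm{osc}$ be the oscillation of $Z$ between these kinks. Then (7) gives
$$\Xi=m\!\int T_{s,\Delta}(u-\bar t)\,dZ(u)+|\Delta|\,o_P(1+k|\Delta|),\qquad\|\nabla_v\Xi\|\le C\,\mathrm{osc}+o_P(1+k|\Delta|).\tag{8}$$
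The gradient bound applies when neither kink nor $\bar t$ is a data position. Indeed, the leading term of $\nabla_{v_l}\Xi$ for a neuron near $0$ is $(Z(\bar t)-Z(t_l))(0,1)$, and it is zero for the other neurons. Integration by parts bounds the absolute value of the integral in (8) by $|\Delta|\,\mathrm{osc}$.

Next we expand $\nabla\Phi_k$. Put $q=\nabla\bar t(\xi^*)=\nabla_\xi A_0(0)-\nabla_\xi A_1(0)$. For an inner object,
$$\nabla\ell_i(\xi)=\varepsilon(\pi_0-y_i)\big(\nabla_\xi A_1(0)+q\,\mathbf 1\{u_i\le\bar t\}\big)+\mathcal R_{\xi,y_i}(u_i),$$
where $\mathcal R_{\xi,y}$ has supremum and variation $O(w)$ on $I$. Its average over $I$ is $O(1)$-Lipschitz in $\xi$, since its only jump has size $O(w)$. By DKW and integration by parts, replacing every remainder by its average changes the sum by $O_P(w\sqrt n)=o_P(1)$. Hence, uniformly on $\mathcal U$ wherever the gradient exists,
$$\nabla\Phi_{k+j}(\xi)=\Psi(\xi)+Z(\bar t(\xi))\,q+\mathbf b_j+o_P(1).\tag{9}$$
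Here $\Psi$ is $\mathcal G$-measurable, and $\mathbf b_j=\sum_{i=k+1}^{k+j}\nabla\ell_i(\xi^*)+j\lambda\nabla\mathrm{Pen}(\xi^*)$.

For objects outside $I$, the value $g_\xi(u_i)$ is linear in $\xi\in\mathcal U$. The law of large numbers and $n=o_P(k)$ therefore give
$$\Psi(\xi)-\Psi(\xi')=k\,\Gamma_\lambda(\xi-\xi')+o_P(k)\|\xi-\xi'\|,\tag{10}$$
where $\Gamma_\lambda=\mathbb E[\varrho^2\phi'(f^*)\nabla g_\xi\nabla g_\xi^\top]+\lambda\nabla^2\mathrm{Pen}$, evaluated at $\xi^*$. The positions in $U$ contribute a positive definite diagonal matrix $\Gamma_0$ that does not depend on $\lambda$. Moreover $\Gamma_\lambda\succeq\Gamma_0$, and $\Gamma_\lambda\to\Gamma_0$ as $\lambda\to0$.

Finally, $\xi^*$ locally minimizes $\mathbb E\Phi_k$, as the competitors with $\Delta=0$ show. Under the original law, $\nabla\Phi_k(\xi^*)$ is thus a sum of bounded, centered, independent vectors. So $\Psi(\xi^*)=O_P(\sqrt k)$.

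**Step 4: a stopping time next to the fitted kink.** By (10) and the contraction principle, there is a $\mathcal G$-event of probability tending to one on which $\Psi$ has a $(C/k)$-Lipschitz inverse on $\{zq:|z|\le\sqrt k\}$. On this event define
$$\zeta(t)=\Psi^{-1}(-Z(t)q),\qquad Y(t)=k\big(t-\bar t(\zeta(t))\big).$$
Here $Z$ is clipped to $[-\sqrt k,\sqrt k]$, which by (7) has no effect with probability tending to one. Then
$$Y(t)-Y(t')=k(t-t')+O(|Z(t)-Z(t')|),\qquad\sup_I|Y(t)-kt|=O_P(\sqrt k).\tag{11}$$

Put $D_j=-q^\top\Gamma_\lambda^{-1}\mathbf b_j$. Choose a constant $N_0$, independent of $\lambda$, such that always $|D_j|\le N_0-1$. For $N=2^iN_0\le\sqrt k$ with $i\ge0$, let
$$\tau_N=\inf\{t\ge-w:Y(t)\ge-N\}\wedge\tfrac w2,\qquad\tau=\tau_{N_0}.$$
These are stopping times for the filtration that starts from $\mathcal G$ and reveals the inner positions from left to right. By (11), uniformly in $N$, we have $\tau_N=O_P(k^{-1/2})$ and, with probability tending to one, $Y(\tau_N)=-N+O(\varepsilon)$.

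We claim that, with probability $1-O(\lambda^{1/2})-o(1)$,
$$|Z(t)-Z(\tau)|\le C\lambda^{5/4}\big(1+k|t-\tau|\big)\qquad\text{for all }t\in I.\tag{12}$$

Given the past at $\tau_N$, the unrevealed positions are independent and uniform on $(\tau_N,w]$. Suppose that $n\le3kw\lambda^{-2}$ and $|Z(w)-Z(\tau_N)|\le k^{1/3}$. These conditions are determined by that past, and they hold for all $N$ at once with probability tending to one.

For $0\le a\le3N$, the increment $Z(\tau_N+a/k)-Z(\tau_N)$ then has conditional mean $O(Nk^{-4/15})$ and conditional variance $O(\varepsilon^2\lambda^{-2}N)=O(\lambda^3N)$. After centering and division by $w-\tau_N-a/k$, it is a martingale in $a$. By Doob's inequality,
$$\sup_{0\le a\le3N}|Z(\tau_N+a/k)-Z(\tau_N)|\le\lambda^{5/4}N\tag{13}$$
fails with conditional probability $O(\lambda^{1/2}/N)$. These probabilities sum to $O(\lambda^{1/2})$.

Assume (13) for all $N$. By (11), $Y(\tau_N+a/k)=-N+a+O(\lambda^{5/4}N)$ for $0\le a\le3N$. For $N\ge2N_0$ and small $\lambda$, this forces $N/3\le k(\tau-\tau_N)\le2N$. So $|Z(t)-Z(\tau)|\le2\lambda^{5/4}N$ whenever $k|t-\tau|\le N/3$. Taking the least such $N$ proves (12) for $k|t-\tau|\le\sqrt k/6$. For larger distances, (12) follows from (7).

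**Step 5: locating every minimizer.** Work on the event (12). Take any minimizer $v$ of $\mathcal J_{k+j}$ and put $\Omega=1+k|\bar t-\tau|$. Its splitting cost is at most $0$, so (8) and (12) give
$$k\lambda\,\mathcal E\le C\lambda^{5/4}|\Delta|\,(\Omega+k|\Delta|).$$
By (6), for small $\lambda$,
$$k|\Delta|+k\sqrt{\mathcal E}\le C\lambda^{1/4}\Omega.\tag{14}$$

Near $v$, the function $k'\mathcal J_{k'}$ is smooth except for the losses of at most two probe objects lying on kinks. Each of these losses is $O(\varepsilon)$-Lipschitz. Minimality thus implies that the gradient is $O(\varepsilon)$ at all sufficiently close points of differentiability.

Choose such a point at which neither kink nor $\bar t$ is a data position. Differentiate (5) there and use (6), (8), (12), (14) and the injectivity of $\Pi^\top$. This gives $\|\nabla\Phi_{k+j}(\xi)\|\le C\lambda^{5/4}\Omega$. By (9) and (10),
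$$k\big(\xi-\zeta(\bar t)\big)=-\Gamma_\lambda^{-1}\mathbf b_j+O(\lambda^{5/4}\Omega),\qquad\text{so}\qquad Y(\bar t)=D_j+O(\lambda^{5/4}\Omega).$$
On the other hand, (11) and (12) give $Y(\bar t)=-N_0+k(\bar t-\tau)+O(\lambda^{5/4}\Omega)$. Compare the two expressions and let the chosen point tend to $v$. For small $\lambda$ we obtain $\Omega\le C$, and then
$$k(\bar t-\tau)=N_0+D_j+O(\lambda^{5/4}),\qquad k|\Delta|=O(\lambda^{1/4}).\tag{15}$$

**Step 6: independent contests.** Given the past at $\tau$, the remaining inner positions are independent and uniform on $(\tau,w]$. There are $(1+o_P(1))kw\lambda^{-2}$ of them, and a fraction $\pi_0+o_P(1)$ have label $1$. So, as $k\to\infty$, the process
$$a\mapsto Z(\tau+a/k)-Z(\tau),\qquad0\le a\le2N_0,$$
converges in total variation to a compound Poisson process of rate $\lambda^{-2}$ with jumps $\varepsilon(\pi_0-y)$, where $y\sim\mathrm{Bernoulli}(\pi_0)$. It is independent of $(D_j)$, which depends only on the new objects.

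For $|a|\le1/\lambda$ put
$$\mathsf B_j(a)=\lambda^{-2}\Big[Z\Big(\tau+\frac{N_0+D_j+\lambda a}k\Big)-Z\Big(\tau+\frac{N_0+D_j}k\Big)\Big].$$
In the Poisson limit, $\mathsf B_j$ is centered, has jumps of size at most $2\sqrt\lambda$, and has variance $4\pi_0(1-\pi_0)$ per unit length. This variance tends to $1$, so $\mathsf B_j$ converges in law, locally uniformly, to a standard two-sided Brownian motion as $\lambda\to0$. Doob's inequality on dyadic intervals also shows that $\sup_a|\mathsf B_j(a)|/(1+|a|)^{2/3}$ is tight.

Condition on all $r$ new objects being main, an event of probability at least $1-\delta/2$. As $\lambda\to0$, the steps of $(D_j)$ converge in law to independent copies of
$$-\frac{q_{-1}}{(\Gamma_0)_{-1,-1}}\ \varrho\,\big(\phi(-\tfrac92\varrho)-y\big),\qquad q_{-1}=-\frac\omega{1-\omega}\ne0 .$$
This variable has no atoms, so the limits of $D_0,\dots,D_r$ are almost surely distinct. On compact sets, the processes $\mathsf B_j$ therefore use disjoint intervals with probability tending to one. Their Brownian limits are independent.

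By (15), a minimizer of $\mathcal J_{k+j}$ has
$$\bar t=\tau+\frac{N_0+D_j+\lambda a_0}{k},\qquad \Delta=\frac{\lambda d}{k},\qquad a_0=O(\lambda^{1/4}),\quad d=O(\lambda^{-3/4}).$$
By (6) and (8), its splitting cost multiplied by $k/\lambda^3$ is at least
$$\int T_{s,d}(a-a_0)\,d\mathsf B_j(a)+\tfrac12s(1-s)d^2+o_P(1).\tag{16}$$
For competitors with the same $\xi$ and bounded $d$, the rescaled cost equals (16). The cost of the minimizer is at most $0$, while the integral is bounded by a tight multiple of $|d|(1+|d|)^{2/3}$. So $d$ is tight in the iterated limit $k\to\infty$, then $\lambda\to0$.

After integration by parts, (16) is continuous in $(s,d,a_0,\mathsf B_j)$. For the two types it therefore converges in law, jointly and locally uniformly in $d$, to $X_j(\frac12,d)$ and $X_j(\frac12-\gamma,d)$, where the $X_j$ are independent copies of $X$. Let $M_j$ denote their minima over $d$.

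By Lemma 1, the values $M_j(\frac12)$ and $M_j(\frac12-\gamma)$ differ and the smaller one is negative. A competitor of the better type then beats every candidate minimizer of the other type. It also beats every candidate with a single neuron near $0$, whose splitting cost is nonnegative. So, with probability tending to one, all minimizers have the better type, and by Lemma 1 the better types for $j=0,\dots,r$ are independent and fair.

Undoing the conditioning costs at most $\delta/2$. It remains to fix $\lambda$ small enough that the other errors total less than $\delta/4$ for all large $k$. ∎

### A.4 Proof of Theorem 1 and Corollary 1

By Lemma 3, it suffices to bound the curvature near $\theta^\flat$ and $\theta^\sharp$. We may assume that the fraction of non-main objects is at most $2\beta$.

Since $\|\nabla^2f\|\le\sqrt2\|\mathbf x\|$, the H-term has norm at most $\sqrt2$. For a balanced network, let $\Sigma(\mathbf x)$ be the sum of $|c_l|\nu(t_l)$ over the neurons active at $\mathbf x$. We have $\|\nabla f\|^2=2\sum_{\text{active}}\big(a_l^2\|\mathbf x\|^2+(\mathbf w_l^\top\mathbf x)^2\big)$, so
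$$\sqrt2\,\|\mathbf x\|^2\,\Sigma(\mathbf x)\le\|\nabla f\|^2\le2\sqrt2\,\|\mathbf x\|^2\,\Sigma(\mathbf x).$$
Main objects satisfy $0.02\le\|\mathbf x\|^2\le0.08$ and $|f^*|\le0.9$.

*Near $\theta^\flat$.* On main objects, $\Sigma(\mathbf x)$ is close to $\frac12+\frac52\sqrt2<4.1$. Since $\phi'\le\frac14$, they contribute less than $0.25$ to the norm of the G-term. The other objects contribute less than $0.15$, because $\beta\le1/(10\Sigma)$. Hence $\|\mathbf H^{(k)}\|<0.4+\sqrt2<1.9$.

*Near $\theta^\sharp$.* The neurons at $\kappa_2$ and $\kappa_3$ are active on main objects, so $\Sigma(\mathbf x)\ge4.4\,Q$ there. These objects have parallel gradients $\nabla f$ and satisfy $\phi'(f)\ge0.2$. The top eigenvalue of the G-term is therefore at least
$$0.9\cdot0.2\cdot\sqrt2\cdot0.02\cdot4.4\,Q>Q/50=\Lambda+2,$$
and that of $\mathbf H^{(k)}$ exceeds $\Lambda+\frac12$.

This proves the claims for the Hessian and the G-term. The same bounds hold for the expected Hessian $\bar{\mathbf H}$ at $\theta^\flat$ and $\theta^\sharp$.

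For (1), note that $\mathcal J$ has a second-order expansion with matrix $\bar{\mathbf H}+2\mu\mathbf I$ at these two points. Indeed, the expectation of the first term in (2) involves only positions in $U$ and is smooth. In the second term, a perturbation of size $R$ changes gates only on a set whose probability vanishes with $R$, and $\mathcal D=O(R^2)$ there.

By uniform convergence, (1) differs by $o_P(1)$ from its population counterpart. As $R\to0$, the latter tends to the top eigenvalue of $\bar{\mathbf H}+2\mu\mathbf I$. For small $\mu$ and $R$, this completes the proof of Theorem 1.

For Corollary 1, the event $\{\chi_k,\chi_{k+1}\}=\{\flat,\sharp\}$ has probability at least $\frac14$ for all large $k$, which gives the bound on the expectation. It also follows that this event occurs infinitely often with probability at least $\frac14$. Occurring infinitely often is invariant under finite permutations of the objects, so the Hewitt–Savage law raises the probability to one. ∎

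### A.5 Proof of Theorem 2

**Upper bound.** Let $P$ have $N\ge2$ atoms, the case $N=1$ being trivial. Let $\hat{\mathbf p}_k\in\mathbb R^{N-1}$ be the empirical frequencies of the first $N-1$ atoms. Then $S_k=S(\hat{\mathbf p}_k)$ for a function $S$ on the simplex, which is bounded because the minimizers are bounded.

The function $S$ is first-order definable in the real field with exponentiation. This structure is o-minimal [14], so the members of any definable family of sets have a uniformly bounded number of connected components [15, Chapter 3]. Put
$$\mathcal A=\{k\mathbf p:S(\mathbf p)>a\}.$$
The intersections of $\mathcal A$ and of its complement with any affine subspace have a bounded number of components, uniformly in $a$ and $k$.

We now use a cube-counting argument in the style of Vitushkin (see [16]). Call a closed face of the unit lattice *mixed* if it meets both $\mathcal A$ and its complement. Call it *minimal* if it is mixed and has no mixed proper face.

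A minimal edge contains a boundary point of $\mathcal A$ within its line. The relative boundary of a higher-dimensional minimal face lies wholly in $\mathcal A$ or wholly outside it. Its relative interior therefore contains a whole component of the other set within the affine hull of the face. Hence only boundedly many minimal faces share an affine hull.

Suppose that exactly one of $S_k$ and $S_{k+1}$ exceeds $a$. The lattice point $\mathbf n=k\hat{\mathbf p}_k$ is within $\ell_\infty$-distance $1$ of $k\hat{\mathbf p}_{k+1}$. So some unit cube with vertex $\mathbf n$ is mixed and contains a minimal face $F$.

There are boundedly many possibilities for $F-\mathbf n$. Fix one, and condition on the coordinates of $\mathbf n$ normal to it. This fixes the affine hull of $F$, so any remaining coordinate of $\mathbf n$ must take one of boundedly many values. That coordinate is binomial with a fixed success probability in $(0,1)$. Its number of trials is at least the count of the $N$-th atom, which is of order $k$ except with exponentially small probability.

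The event therefore has probability $O(k^{-1/2})$, uniformly in $a$. Integrating over $a\in[0,\sup S]$ gives the upper bound.

**Lower bound.** We use the tie mechanism of [5]. Take one hidden neuron, scalar inputs $x\in\{1,-\frac12\}$ with $\Pr(x=1)=p$, and the label $y=1$. The neuron is active on at most one input. If that input is $x$ and has weight $p'$, the best objective value is
$$\log2+\min_{f\ge0}\Big[p'\log\frac{1+e^{-f}}2+\frac{\lambda f}{|x|}\Big].$$
For small $\lambda$ and $p$ near $\frac12$, the minimum is at $f=\log(p'|x|/\lambda-1)$. The difference of the two values is strictly monotone in $p$ and vanishes at a point $p^*$, with $p^*\to\frac12$ as $\lambda\to0$.

By Section 3.3, the Hessian norm at either candidate is $\sqrt2\lambda\,(2f\phi(f)-1)$, which increases with $f$. At $p^*$, the two values of $p'|x|$ are close to $\frac12$ and $\frac14$, so $S$ has a jump there.

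Take $p=p^*$. For each $k$, some count within distance $1$ of $kp^*$ allows the next object to carry the empirical frequency across the jump. By the local limit theorem, this happens with probability of order $k^{-1/2}$. ∎
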